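# The Sample Complexity of Actively Learning Hemimetrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many threshold queries are needed to learn a hemimetric on $n$ items, with distances in $[0,r]$, up to additive error $\epsilon$. For items forming $K$ clusters of diameter $\rho$, Singla, Tschiatschek and Krause (2016) proved the bound $O(nK\log(r/\epsilon)+n^2\log(2+\rho/\epsilon))$. We show that the quadratic term is needed exactly when $\rho\ge\epsilon$. The optimal sample complexity is $\Theta(nK+K^2\log(r/\epsilon))$ when $\rho$ is at most a fixed fraction of $\epsilon$, and $\Theta(n^2\log(2\rho/\epsilon)+K^2\log(r/\epsilon))$ when $\rho\ge\epsilon$. One deterministic algorithm attains both rates without knowing $K$ or $\rho$, and the lower bounds hold for randomized algorithms. Its guarantee extends to arbitrary hemimetrics through their covering numbers, with an optimal leading constant. For strictly separated clusters we determine the sample complexity for every $\rho$, including the transition between the two rates.

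## 1 Introduction

A hemimetric is a non-negative, possibly asymmetric distance that obeys the triangle inequality. Singla et al. (2016) use hemimetrics to model user preferences: $D_{i,j}$ is the smallest incentive for which a user gives up item $i$ for item $j$. The learner makes offers and sees only whether they are accepted. Binary search on every pair takes about $n^2\log(r/\epsilon)$ offers, and the question is how many of these the triangle inequality can save.

**Known bounds.** For $K$ clusters of diameter $\rho$, Theorem 3 of Singla et al. bounds the number of queries of their algorithm LearnHM by
$$2nK\Big\lceil\log\frac r\epsilon\Big\rceil+n^2\Big\lceil\log\frac{2\rho+3\epsilon}{\epsilon}\Big\rceil. \tag{1}$$
If $\rho=0$ and all distances are multiples of $\Delta$, their Corollary 1 gives $2nK\lceil\log(r/\Delta)\rceil$, together with a lower bound of $\Omega(nK)$. We are not aware of later improvements.

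**Open questions.** The bound (1) is quadratic in $n$ however small the clusters are. It also charges every item for $2K$ full binary searches, and it uses structure at only one scale. We ask which of these features belong to the problem itself.

### 1.1 Our Approach and Main Contributions

We learn the distances among a few landmarks, from coarse scales to fine ones. All other distances are then inferred from distances to the landmarks.

**Optimal rates and a sharp threshold.** We replace $nK\log(r/\epsilon)$ in (1) by $nK+K^2\log(r/\epsilon)$ and, for $\rho\le0.99\epsilon$, remove the quadratic term altogether. More generally, with the other parameters fixed, the sample complexity is linear in $n$ for every $\rho<\epsilon$ and quadratic for every $\rho\ge\epsilon$ (Theorem 2).

**The transition.** As $\rho$ approaches $\epsilon$, the quantity $\Lambda=\log\frac{2\epsilon}{\epsilon-\rho}$ enters. For large $n$ and $K\ge4$, deterministic algorithms need order $nK\Lambda$ queries, which our algorithm matches. If the clusters are strictly separated and $\rho$ is known, this term drops to $nK+\min\{n^2,K^2\Lambda\}$, which is again optimal.

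**Arbitrary hemimetrics.** Our upper bound needs no cluster assumption (Theorem 1). Its main term is an integral of squared covering numbers, and this term is necessary with the same leading constant (Theorem 3). The improvement carries over to stochastic responses (Theorem 4).

## 2 Problem Statement

**Hemimetrics.** Let $\mathcal D$ be the set of matrices $D\in[0,r]^{n\times n}$ with zero diagonal and $D_{i,j}\le D_{i,k}+D_{k,j}$ for all $i,j,k\in[n]$. Write $d(i,j)=\max\{D_{i,j},D_{j,i}\}$. The triangle inequality gives
$$|D_{i,j}-D_{i',j}|\le d(i,i'),\qquad |D_{i,j}-D_{i,j'}|\le d(j,j'). \tag{2}$$
We assume $n\ge2$ and $r\ge10\epsilon$ throughout. Logarithms are to base 2.

**Queries.** A query $(i,j,c)$ is *accepted* if $c\ge D_{i,j}$ and *rejected* otherwise. Offers $c\ge r$ are always accepted and need not be made. Given an interval of length $W$ containing $D_{i,j}$, bisection shrinks it to length at most $w\le W$ with $\lceil\log(W/w)\rceil$ queries. All intervals are intersected with $[0,r]$.

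**Clusters.** Following Singla et al., $\mathcal C(\rho,K)$ consists of the hemimetrics whose items can be split into at most $K$ clusters, with distances at most $\rho$ inside clusters and at least $\rho$ between them. In the *strictly separated* subclass $\mathcal C^{>}(\rho,K)$, distances between clusters exceed $\rho$, by however little.

**Covering profiles.** Let $N_D(t)$ be the least number of parts in a partition of $[n]$ such that all distances inside parts are at most $t$. A *profile* is a non-increasing function $N:[0,\infty)\to[n]$ with $N(r)=1$. Put $\mathcal D_N=\{D\in\mathcal D:N_D\le N\}$ and
$$H(N)=\frac1{\ln 2}\int_\epsilon^r N(t)\,(N(t)-1)\,\frac{dt}{t}.$$

**Objective.** An output $\hat D$ is *correct* if $\|\hat D-D\|_\infty\le\epsilon$. For $\mathcal F\subseteq\mathcal D$, let $Q(\mathcal F)$ be the least $q$ such that some randomized algorithm, on every $D\in\mathcal F$, makes at most $q$ queries and is correct with probability at least $2/3$. Let $Q_{\det}(\mathcal F)$ be the deterministic analogue. Our algorithms are deterministic and return a member of $\mathcal D$. Our lower bounds allow any matrix as output.

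## 3 Warmup: Overview of our Approach

### 3.1 Propagating Bounds: LearnHM

LearnHM keeps a lower and an upper bound on each entry and stops when all gaps are at most $\epsilon$. Between two clusters of diameter $\rho$, an unqueried entry may be free to move by $\rho$ in either direction (Lemma 6). Hence this stopping rule already forces $\Omega(n^2)$ queries when $\epsilon/2<\rho<\epsilon$. To reach the true threshold, we must tolerate gaps of up to $2\epsilon$ and return values near their centers. These values must together form a hemimetric.

### 3.2 Learning Through Landmarks: LearnNet

The basic tool is the greedy net. The procedure $\mathrm{Net}(X,t)$ scans the items $i\in X$ and tests, with two queries each, whether $d(i,a)\le t$ for a center $a$ chosen earlier. If so, it sets the *parent* $p(i)=a$. Otherwise $i$ becomes a center and $p(i)=i$. The returned set $S$ of centers has pairwise $d$-distances above $t$, so
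$$|S|\le N_D(t). \tag{3}$$
The procedure makes at most $2|X||S|$ queries, and also at most $|X|(|X|-1)$.

> **Algorithm 1: LearnNet**
>
> **Input:** $n$, $r$, $\epsilon$, and an integer $g\ge1$ (by default $g=1$).
> 1. For $W=1,2,4,\dots$ and, for each $W$, for $\lambda=1,2,4,\dots,W$: run $\mathrm{Net}([n],t)$ with $t=(1-2^{-\lambda})\epsilon$, aborting if it needs more than $W/\lambda$ centers. Stop at the first run that finishes, and keep its $S$, $p$ and $t$.
> 2. Run $\mathrm{Chain}(S)$ to learn the distances among the landmarks $S$.
> 3. Return $\mathrm{Extend}(S,p,t)$.

Step 1 balances two costs: a scale closer to $\epsilon$ allows fewer landmarks but requires more precise distances to them. Sections 4 and 5 describe the other two steps. Section 6 gives a separate method for strictly separated clusters. The lemmas in these sections are proved in Appendix A.

## 4 Chain: Learning the Landmarks

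Let $t_s=2^{gs}\epsilon$. Starting from $C_0=S$, compute $C_s=\mathrm{Net}(C_{s-1},t_s)$ until one item remains. An item $a\in C_{s-1}\setminus C_s$ has *level* $s$ and a parent $a'\in C_s$ with $d(a,a')\le t_s$. The last item has level $\infty$.

Process the items in order of decreasing level. For an item $a$ of level $s$ and each earlier item $b$, an interval of length at most $\epsilon$ containing $D_{a',b}$ is already known; it is $\{0\}$ if $b=a'$. By (2), widening it by $t_s$ on both sides gives an interval containing $D_{a,b}$. Bisect this interval to length at most $\epsilon$, and treat $D_{b,a}$ in the same way.

**Lemma 1.** *Chain finds an interval of length at most $\epsilon$ containing $D_{a,b}$ for all $a,b\in S$. It makes at most $(1+1/g)H(N_D)+(g+3)|S|^2$ queries.*

## 5 Extend: Completing the Hemimetric

Suppose that $t<\epsilon$ and that every item $i$ has a parent $p(i)\in S$ with $d(i,p(i))\le t$. For $i\in[n]$ and $a\in S$, widen the interval for $D_{p(i),a}$ by $t$ on both sides, so that it contains $D_{i,a}$. Bisect it to length at most $\epsilon-t$, and let $x_{i,a}$ be its lower end. Return the matrix with zero diagonal and
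$$\hat D_{i,j}=\min\{r,\;t+F_{i,j}\}\quad(i\ne j),\qquad F_{i,j}=\max_{a\in S}\max\{0,\;x_{i,a}-x_{j,a}\}.$$
The matrix $F$ is a directed form of the Fréchet embedding. Up to rounding, it underestimates $D$ by an amount in $[0,2t]$. Adding $t$ centers the error and keeps the triangle inequality.

**Lemma 2.** *Extend returns a correct $\hat D\in\mathcal D$ with at most $n|S|\lceil\log\frac{3\epsilon}{\epsilon-t}\rceil$ queries.*

## 6 Saddle: One Value per Pair of Clusters

Let $D\in\mathcal C^{>}(\rho,K)$ with $\rho<\epsilon$ known, and put $\gamma=\epsilon-\rho$. Then $\mathrm{Net}([n],\rho)$ identifies the clusters exactly. For clusters $A,B$ define
$$\underline V(A,B)=\max_{i\in A}\min_{j\in B}D_{i,j},\qquad \overline V(A,B)=\min_{j\in B}\max_{i\in A}D_{i,j}.$$
Every number in $[\underline V,\overline V]$ is within $\rho$ of all entries of the block $A\times B$. This is the interval of pseudo-saddlepoint values of Dallant et al. (2023), with rows and columns exchanged. We locate such a value to precision $\gamma$ while paying for the precision only once per block.

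> **Algorithm 2: Saddle$(A,B)$**
> 1. Set $U_i=\lceil r/\gamma\rceil$ for $i\in A$ and $L_j=0$ for $j\in B$.
> 2. Call an integer $c$ *live* if $\min_jL_j\le c<\max_iU_i$. Its weight is $2^{|\{i:\,U_i>c\}|+|\{j:\,L_j\le c\}|}$.
> 3. While some integer is live, let $c$ be a weighted median of the live integers. Choose $i$ maximizing $U_i$ and $j$ minimizing $L_j$, and query $(i,j,c\gamma)$. On acceptance set $U_i=c$. On rejection set $L_j=c+1$.
> 4. Return $V(A,B)=\min\{r,\gamma\max_iU_i\}$.

Run Saddle on all ordered pairs of distinct clusters. Let $V^*$ be the shortest-path distance on the clusters with arc lengths $V$. Output $\hat D_{i,j}=V^*(A,B)$ for $i\in A$ and $j\in B$.

**Lemma 3.** *This procedure returns a correct $\hat D\in\mathcal D$ with at most $7nK+\frac52K^2\log\lceil r/\gamma\rceil$ queries.*

## 7 Performance Analysis

Theorem 1 is proved in Appendix A, Theorems 2 and 3 in Appendix B, and Theorem 4 in Appendix C.

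### 7.1 Sample Complexity

**Theorem 1.** *For every $D\in\mathcal D$, LearnNet returns a correct hemimetric with at most*
$$\Big(1+\frac1g\Big)H(N_D)+4(g+14)\,n\,\kappa$$
*queries, where $\kappa=\inf_{0\le t<\epsilon}N_D(t)\log\frac{2\epsilon}{\epsilon-t}$. In particular $\kappa\le\min\{n,\,2N_D(\epsilon/2)\}$.*

For clustered hemimetrics we obtain the following replacement for (1).

**Theorem 2.** *Let $2\le K\le n$ and $0\le\rho\le r$. Write $\mathcal C=\mathcal C(\rho,K)$, $\mathcal C^{>}=\mathcal C^{>}(\rho,K)$ and $T=K^2\log(r/\epsilon)$. For $\rho<\epsilon$, let $\Lambda=\log\frac{2\epsilon}{\epsilon-\rho}$. The following hold with absolute constants.*

*(a) If $\rho\ge\epsilon$, then $Q(\mathcal C)$ and $Q(\mathcal C^{>})$ are both $\Theta\big(T+n^2\log(2\rho/\epsilon)\big)$.*

*(b) If $\rho<\epsilon$, then $Q(\mathcal C)$ is $O(T+nK\Lambda)$ and $\Omega(T+nK)$. In particular, $Q(\mathcal C)=\Theta(T+nK)$ for $\rho\le0.99\epsilon$.*

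*(c) If $\rho<\epsilon$, $K\ge4$ and $n\ge\big(\frac{K\epsilon}{\epsilon-\rho}\big)^7$, then $Q_{\det}(\mathcal C)=\Theta(T+nK\Lambda)$.*

*(d) If $\rho<\epsilon$, then $Q(\mathcal C^{>})=\Theta\big(T+nK+\min\{n^2,K^2\Lambda\}\big)$.*

*All upper bounds are deterministic. Those in (a)–(c) are attained by LearnNet, which is given neither $K$ nor $\rho$.*

If all distances are multiples of $\Delta$, we can take $\epsilon=\Delta/10$ and round. This improves Corollary 1 of Singla et al.

**Corollary 1.** *If $D\in\mathcal C(0,K)$ and its entries are multiples of a known $\Delta\le r$, then $O(nK+K^2\log(r/\Delta))$ queries determine $D$ exactly.*

Theorem 1 is also tight outside the clustered case.

**Theorem 3.** *For every profile $N$,*
$$Q(\mathcal D_N)\ge H(N)-4N(\epsilon)^2-1,$$
*and $Q(\mathcal D_N)\ge nN(t)/900$ for every $t>\epsilon$ with $N(2t)\ge2$. Consequently:*

*(a) If $N(4\epsilon)\ge2$ and $N(\epsilon/2)=O(N(2\epsilon))$, then $Q(\mathcal D_N)=\Theta(H(N)+nN(\epsilon))$.*

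*(b) If $nN(\epsilon/2)=o(H(N))$, then $Q(\mathcal D_N)=(1+o(1))H(N)$.*

**Stochastic responses.** Suppose responses are independent, and $(i,j,c)$ is accepted with probability at least $1/2$ exactly when $c\ge D_{i,j}$. Suppose also that this probability differs from $1/2$ by at least $h>0$ whenever $|c-D_{i,j}|\ge\epsilon/16$.

**Theorem 4.** *Let $q=H(N_D)+nN_D(\epsilon/2)$. With probability at least $1-\delta$, a variant of LearnNet that does not know $h$ returns a correct hemimetric after $O\big(h^{-2}q\log\frac{q}{h\delta}\big)$ queries.*

For $D\in\mathcal C(\rho,K)$ with $\rho\le\epsilon/2$, we have $q=O(nK+K^2\log(r/\epsilon))$, whereas Theorem 4 of Singla et al. is quadratic in $n$. The noise factors are comparable. In their truncated Gaussian model the margin is a concave function of $|c-D_{i,j}|$, so $h$ can be taken to be $3/16$ of the margin at $\epsilon/3$ that they use.

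### 7.2 Runtime Analysis

LearnNet performs $O(1)$ arithmetic operations per query, plus $O(n^2|S|)$ to form the output. The landmark set has size $|S|\le4\kappa$, by the proof of Theorem 1.

## 8 Related Work

### 8.1 Learning Distances and Partitions

The model and the clustered class are due to Singla et al. (2016), who also use shortest paths to make upper bounds consistent. Mason et al. (2019) exploit the triangle inequality to learn nearest-neighbor graphs from noisy distances, which is a different target. Learning a partition from same-cluster queries takes $\Theta(nK)$ queries (Reyzin & Srivastava, 2007; see Black et al., 2025). This is the source of the term $nK$. Our Lemma 5 gives a version of that bound for distances arbitrarily close to $\epsilon$.

### 8.2 Nets and Landmarks

Net hierarchies are standard (Har-Peled & Mendel, 2006). Describing a point relative to a nearby coarser point is the idea behind chaining (Dudley, 1967) and metric compression (Indyk & Wagner, 2017). Lower bounds from landmarks go back to the Fréchet embedding and are used in shortest-path search (Goldberg & Harrelson, 2005). Chain and Extend adapt these tools to threshold queries.

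### 8.3 Saddlepoints and Threshold Search

Pseudo-saddlepoints were introduced by Dallant et al. (2023), building on Bienstock et al. (1991), who also probe where an extreme row meets an extreme column. Dallant (2026) gives an optimal deterministic algorithm for strict saddlepoints. These works compare entries with each other, which our queries cannot do directly.

Gao et al. (1993) find the maximum of $m$ integers from a range of size $J$ with $\Theta(m+\log J)$ unary tests. This corresponds to Saddle on a single column. The exponential weights in Saddle follow the technique used for searching with lies (Berlekamp, 1964; Rivest et al., 1980).

## 9 Conclusions

Learning a clustered hemimetric takes a number of queries linear in $n$ precisely when the cluster diameter is below the target accuracy. We determined the optimal rates on both sides of this threshold and extended them to general covering profiles.

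One gap remains in the noise-free clustered setting. If distances between clusters may equal $\rho$ and $\rho/\epsilon$ tends to $1$ from below, the bounds in Theorem 2(b) differ by a factor of up to $\Lambda$. Part (c) closes this gap only for deterministic algorithms, $K\ge4$ and large $n$. We also do not claim that the overhead for noise in Theorem 4 is optimal.

## Appendix A: Analysis of the Algorithms

**Proof of Lemma 1.** The intervals are valid by (2) and induction along the processing order. Let $P_s=|C_s|(|C_s|-1)$, with $P_s=0$ after the last level. Building the nets takes at most $\sum_{s\ge0}P_s$ queries.

An ordered pair whose smaller level is $\ell$ starts from an interval of length at most $\epsilon+2t_\ell\le2^{g\ell+2}\epsilon$. It therefore costs at most $g\ell+2$ queries. Exactly $P_s$ ordered pairs have smaller level greater than $s$, so all bisections cost at most $g\sum_{s\ge0}P_s+2P_0$.

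For $s\ge1$ and $t\in[t_{s-1},t_s]$, (3) gives $|C_s|\le N_D(t)$. Each of these ranges has logarithmic length $g$, and $N_D(t)=1$ for $t\ge r$. Hence $g\sum_{s\ge1}P_s\le H(N_D)$. The total is at most $(g+3)P_0+(1+1/g)H(N_D)$. ∎

**Proof of Lemma 2.** Each of the $n|S|$ bisections starts from length at most $3\epsilon$, which gives the query bound.

The matrix $F$ is non-negative, has zero diagonal and satisfies the triangle inequality, because it is a maximum of matrices with these properties. Adding $t$ off the diagonal and truncating at $r$ preserve them. So $\hat D\in\mathcal D$.

Put $w=\epsilon-t$, so that $D_{i,a}-w\le x_{i,a}\le D_{i,a}$. For every $a\in S$,
$$x_{i,a}-x_{j,a}\le D_{i,a}-D_{j,a}+w\le D_{i,j}+w.$$
For $a=p(j)$,
$$x_{i,a}-x_{j,a}\ge D_{i,a}-D_{j,a}-w\ge D_{i,j}-D_{a,j}-D_{j,a}-w\ge D_{i,j}-2t-w.$$
Thus $|t+F_{i,j}-D_{i,j}|\le t+w=\epsilon$. Truncation at $r\ge D_{i,j}$ cannot increase the error. ∎

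**Proof of Lemma 3.** Let $M_{i,j}=\lceil D_{i,j}/\gamma\rceil$ and $J=\lceil r/\gamma\rceil$. The query $(i,j,c\gamma)$ is accepted exactly when $M_{i,j}\le c$. So Saddle maintains
$$\min_{j\in B}M_{i,j}\le U_i\quad(i\in A),\qquad \max_{i\in A}M_{i,j}\ge L_j\quad(j\in B).$$

*Number of queries.* Before a query, the chosen $i$ and $j$ satisfy $L_j\le c'<U_i$ for every live $c'$. An acceptance therefore halves the weight of every live $c'\ge c$, and a rejection halves the weight of every live $c'\le c$. Each of these two sets carries at least half of the live weight. No weight increases and no integer becomes live again, so each query multiplies the total live weight by at most $3/4$.

The live weight starts at $J\,2^{|A|+|B|}$ and is at least $4$ before every query. Since $1/\log(4/3)<5/2$, Saddle makes at most $\frac52(|A|+|B|+\log J)$ queries. Summing over ordered pairs of clusters gives at most $5nK+\frac52K^2\log J$. The net costs at most $2nK$ more.

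*Correctness.* At termination $\max_iU_i\le\min_jL_j$, so the invariants give $\underline V\le V\le\overline V+\gamma$.

The function $\underline V$ satisfies the triangle inequality. Indeed, each $i\in A$ has some $j\in B$ with $D_{i,j}\le\underline V(A,B)$, and this $j$ has some $k$ in a third cluster $C$ with $D_{j,k}\le\underline V(B,C)$. Every path from $A$ to $B$ thus has $V$-length at least $\underline V(A,B)$. Hence $\underline V\le V^*\le\overline V+\gamma$.

For $i\in A$ and $j\in B\ne A$, (2) now gives
$$D_{i,j}\le\min_{j'\in B}D_{i,j'}+\rho\le V^*(A,B)+\rho,\qquad D_{i,j}\ge\max_{i'\in A}D_{i',j}-\rho\ge V^*(A,B)-\gamma-\rho.$$
So the error is at most $\rho+\gamma=\epsilon$. Inside a cluster the output is $0$ and the error is at most $\rho$. Finally, $\hat D\in\mathcal D$ because $V^*$ is a shortest-path distance bounded by $r$. ∎

**Proof of Theorem 1.** Correctness follows from Lemmas 1 and 2. Let $W$ and $\lambda$ be the values at which Step 1 stops, so that $\lambda|S|\le W$.

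A run with parameters $W',\lambda'$ makes at most $2nW'/\lambda'$ queries. Summing two geometric series, Step 1 costs at most $8nW$. Chain costs at most $(1+1/g)H(N_D)+(g+3)nW$. Extend costs at most $n|S|(\lambda+2)\le3nW$. It remains to show that $W\le4\kappa$.

Fix $t_0\in[0,\epsilon)$, and let $\lambda_0$ be the least power of two that is at least $\log\frac{2\epsilon}{\epsilon-t_0}$. Then $(1-2^{-\lambda_0})\epsilon\ge t_0$. By (3), the run with $\lambda_0$ finishes whenever the budget is at least $\lambda_0N_D(t_0)$. Hence
$$W\le2\lambda_0N_D(t_0)\le4N_D(t_0)\log\frac{2\epsilon}{\epsilon-t_0}.$$
Taking the infimum over $t_0$ completes the proof. ∎

## Appendix B: Lower Bounds and Proofs of Theorems 2 and 3

The proofs rest on five lemmas. We often run an algorithm on two instances with the same random choices. With probability at least $1/3$, it is then correct on both.

Let $N_{\rho,K}$ be the profile equal to $n$ on $[0,\rho)$, to $K$ on $[\rho,r)$, and to $1$ from $r$ on. With $\bar\rho=\max\{\rho,\epsilon\}$,
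$$H(N_{\rho,K})=n(n-1)\log\frac{\bar\rho}\epsilon+K(K-1)\log\frac r{\bar\rho}. \tag{4}$$

### B.1 Counting Hemimetrics

**Lemma 4.** *For every profile $N$, we have $Q(\mathcal D_N)\ge H(N)-4N(\epsilon)^2-1$. Moreover,*
$$Q(\mathcal C^{>}(\rho,K))\ge H(N_{\rho,K})-9N_{\rho,K}(\epsilon)^2-1.$$

*Proof.* For $s\ge0$, let $k_s=N(2^{s+4}\epsilon)$ and $\pi_s(i)=\min\{i,k_s\}$. Choose any $k_s\times k_s$ matrices $E^s$ with zero diagonal and all other entries in $\{1,2\}$. Set
$$D_{i,j}=\sum_{s\ge0}2^{s+2}\epsilon\;E^s_{\pi_s(i),\pi_s(j)}.$$
Only finitely many terms are non-zero, and each satisfies the triangle inequality.

If $\pi_s(i)=\pi_s(j)$, then the terms of index at least $s$ vanish. So $D_{i,j}<2^{s+3}\epsilon$, and $D_{i,j}=0$ if $s=0$. Hence $N_D(t)\le k_s\le N(t)$ for $t\in[2^{s+3}\epsilon,2^{s+4}\epsilon]$, and $N_D(t)\le k_0\le N(t)$ for $t<8\epsilon$. In particular $N_D(r)=1$, so all entries are at most $r$ and $D\in\mathcal D_N$.

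The number of choices is $2^b$, where
$$b=\sum_{s\ge0}k_s(k_s-1)\ge H(N)-4N(\epsilon)^2.$$
The inequality holds because $k_s\ge N(t)$ on $[2^{s+4}\epsilon,2^{s+5}\epsilon]$, while $[\epsilon,16\epsilon]$ contributes at most $4N(\epsilon)^2$ to $H(N)$.

By uniqueness of binary expansions, different choices give different matrices $D$. Their entries are multiples of $4\epsilon$, so no output is correct for two of them. For fixed random choices, $q$ queries lead to at most $2^q$ outputs. Thus $2^{q-b}\ge2/3$ and $q\ge b-1$.

For the second claim, first let $r>32\bar\rho$ and apply the construction to $N_{\rho,K}$. Take the fibers of $i\mapsto\min\{i,K\}$ as clusters. Inside a cluster, only indices with $2^{s+4}\epsilon<\rho$ contribute, and their sum is at most $\rho$. The largest $s$ with $2^{s+4}\epsilon<r$ has $k_s=K$, and it contributes at least $2^{s+2}\epsilon\ge r/8>\rho$ between clusters. So all the constructed matrices lie in $\mathcal C^{>}(\rho,K)$.

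If $r\le32\bar\rho$, use $N_{\rho,1}$ instead. The matrices then form a single cluster, and by (4) the value of $H$ drops by at most $5K^2\le5N_{\rho,K}(\epsilon)^2$. ∎

### B.2 Hiding a Pair of Items

For $0\le s\le t\le r/2$, let $\mathcal F(k,s,t)$ consist of the following matrices. The items have at most $k$ types, and items of one type are at distance $0$. The distance from one type to another is $t$, except for at most one ordered pair of types, where it is $s$ or $2t$. These matrices lie in $\mathcal D$: a path through three distinct types has length at least $t$, and at least $2t$ if the value $2t$ is used.

**Lemma 5.** *If $2\le k\le n$ and $2t-s>2\epsilon$, then $Q(\mathcal F(k,s,t))\ge nk/900$.*

*Proof.* Consider an algorithm with $q$ queries. If $k=2$, compare the zero matrix with the instance where an item $u$ has its own type and distance $2t$ to all others. No output is correct for both. So the run on the zero matrix involves $u$ in a query with probability at least $1/3$. Summing over $u$ gives $q\ge n/6$.

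Let $k\ge3$ and $k'=k-2$. Form $D^0$ by giving the items independent uniform types in $[k']$, with no exceptional pair. Call an item *matched* if the run on $D^0$ queries it together with another item of its type.

For $u\ne v$, form $D^-$ and $D^+$ by giving $u$ and $v$ two new types and setting $D_{u,v}$ to $s$ and $2t$, respectively. No output is correct for both. The three runs coincide unless the run on $D^0$ queries the entry $(u,v)$ or matches $u$ or $v$. That event therefore has probability at least $1/3$.

Fix the random choices and the types of all items other than $u$. Until $u$ is matched, the run agrees with the run in which $u$ has a new type. The latter run does not depend on the true type of $u$. Hence $u$ is matched within its first $\lfloor k'/12\rfloor$ queries with probability at most $1/12$. At most $24q/k'$ items take part in more than $k'/12$ queries. Averaging over $(u,v)$ gives
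$$\frac13\le\frac q{n(n-1)}+2\Big(\frac1{12}+\frac{24q}{nk'}\Big)\le\frac16+\frac{49q}{nk'}.$$
Thus $q\ge nk'/294\ge nk/900$. ∎

### B.3 Hiding a Single Entry

**Lemma 6.** *Let $0<\rho\le2\epsilon$ and split the items into groups. Let $D$ have zero diagonal, with $D_{i,j}=D_{j,i}\in\{\rho,2\rho\}$ for distinct items of one group and $D_{i,j}\in[3\rho,4\rho]$ between groups. Then $D\in\mathcal D$.*

*Further, let $u,v$ lie in different groups and put $y=D_{u,v}$. Suppose that $D_{z,v}=y$ whenever $D_{u,z}=\rho$, and that $D_{u,z}=y$ whenever $D_{z,v}=\rho$. Then $D$ remains in $\mathcal D$ when $D_{u,v}$ is changed to $y-\rho$ or to $y+\rho$.*

*Proof.* A path through three distinct items has length at least $2\rho$, and at least $4\rho$ if its ends lie in different groups. This proves the first claim.

After the change, $2\rho\le D_{u,v}\le5\rho\le r$. For each third item $z$ there are three inequalities to check.

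- $D_{u,v}\le D_{u,z}+D_{z,v}$. If one summand is $\rho$, the other is $y$. Otherwise the sum is at least $2\rho+3\rho$.
- $D_{u,z}\le D_{u,v}+D_{v,z}$. If $D_{v,z}=\rho$, the left side is $y$. Otherwise the right side is at least $4\rho$.
- $D_{z,v}\le D_{z,u}+D_{u,v}$. This is symmetric to the previous case. ∎

**Lemma 7.** *Let $0<\rho\le2\epsilon$ and $\gamma=\max\{\epsilon-\rho,0\}$. Then*
$$Q(\mathcal C^{>}(\rho,K))\ge K(K-1)\min\Big\{\frac{\lfloor n/K\rfloor^2}8,\;\frac1{12}\log\frac\rho{16\gamma}\Big\},$$
*where the second term is infinite if $\gamma=0$.*

*Proof.* Take $K$ clusters of size at least $\lfloor n/K\rfloor$, with all internal distances equal to $\rho$. Fill each block $A\times B$ between distinct clusters with one value $y_{A,B}$, drawn independently and uniformly from $[3\rho,4\rho]$.

Fix a block. Let $X$ be the number of queries made in it and let $\mu=\mathbb EX$. Some entry $e$ of the block is queried with probability at most $\mu/(|A||B|)$. By Lemma 6, changing this entry by $\pm\rho$ gives two members of $\mathcal C^{>}(\rho,K)$. With probability at least $1/3$ the algorithm is correct on both. If, in addition, the original run does not query $e$, then the three runs coincide and $|\hat D_e-y_{A,B}|\le\gamma$.

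Now fix the random choices and the other blocks. The original run is determined by the answers inside $A\times B$, and these answer strings form a prefix-free set. Runs with $X\le12\mu$ thus give at most $2^{12\mu}$ outputs. Each output has $|\hat D_e-y_{A,B}|\le\gamma$ for at most a fraction $2\gamma/\rho$ of the values $y_{A,B}$. Together with Markov's inequality, this gives
$$\frac13\le\frac\mu{|A||B|}+\frac1{12}+2^{12\mu}\,\frac{2\gamma}\rho.$$
So $\mu\ge|A||B|/8$, or else $\gamma>0$ and $2^{12\mu}\ge\rho/(16\gamma)$. Summing over the blocks proves the lemma. ∎

### B.4 Clusters That Touch

If distances between clusters may equal $\rho$, an item can look like a member of a cluster without belonging to it. The next lemma uses this to force a deterministic learner to pay for precision on a constant fraction of the rows and columns.

**Lemma 8.** *Let $K\ge4$ and $\gamma=\epsilon-\rho>0$. Put $k=K-2$, $m=\lfloor n/k\rfloor$ and $R=\lfloor\rho/(3\gamma)\rfloor$. If $R\ge256$ and $m>k^6R^7$, then*
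$$Q_{\det}(\mathcal C(\rho,K))>q:=\tfrac1{16}\,mk(k-1)\log R.$$

*Proof.* We may assume $n=mk$, since further items can be copies of an existing one. Suppose that a deterministic algorithm is always correct with at most $q$ queries.

*The adversary.* Form $k$ groups of size $m$. Answer queries inside a group as if the distance were $\rho$. Call two items of a group *linked* if they are queried together, in either order.

A *line* is a row or a column of one of the $k(k-1)$ blocks between distinct groups. There are $Z=2mk(k-1)$ lines. Give them independent uniform *labels* from the grid
$$\{3\rho+3\gamma s:s\in[R]\}\subseteq[3\rho,4\rho].$$
When an entry of a block is first queried, it becomes *owned* by whichever of its two lines currently owns fewer entries, with ties going to the row. All queries to that entry are answered according to the owner's label and are *charged* to the owner.

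By Lemma 6, the answers are always consistent with a member of $\mathcal C(\rho,K)$. So the run ends within $q$ queries.

*Few entries are spoiled.* Suppose a line owns $\ell$ entries. When it received the $s$-th, the other line through that entry owned at least $s-1$. These other lines are distinct, so $q\ge\ell+\ell(\ell-1)/2$. Hence $\ell\le\sqrt{2q}$.

Call an entry $(u,v)$ of a block *spoiled* if, at the end of the run, one of the following holds:

- it has been queried;
- for some $z$ linked to $v$, the entry $(u,z)$ is owned by its column;
- for some $z$ linked to $u$, the entry $(z,v)$ is owned by its row.

The degrees in the graph of links sum to at most $2q$. So each block has at most $q+2q\sqrt{2q}\le4q^{3/2}$ spoiled entries.

*Few lines are tight.* Call a line *tight* if its label is the largest grid value consistent with the answers charged to it. Let $b=\frac12\log R$. Fix a line and the labels of all other lines. The run is then determined by the answers charged to this line, and these answer strings form a prefix-free set. So at most $2^b$ runs charge it at most $b$ queries, and each such run is tight for only one label.

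The probability that the line is tight and is charged at most $b$ queries is therefore at most $2^b/R\le1/16$. At most $q/b=Z/16$ lines are charged more than $b$ queries. The expected number of tight lines is thus at most $Z/8$.

*Choosing an entry.* For a block and a grid value, let $\alpha$ and $\beta$ count the rows and the columns with that label. They are independent binomial variables with mean $m/R\ge2$, so
$$\mathbb E\min\{\alpha,\beta\}=\frac mR-\frac12\mathbb E|\alpha-\beta|\ge\frac mR-\sqrt{\frac m{2R}}\ge\frac m{2R}.$$
Summed over all blocks and grid values, these minima have expectation at least $Z/4$. Deleting a line lowers the sum by at most one, so after deleting the tight lines the expectation is at least $Z/8$.

Hence, for some choice of labels, some block has at least $m/(4R)$ rows and at least $m/(4R)$ columns that share a label $y$ and are not tight. Since $q\le mk^2R/16$ and $m>k^6R^7$,
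$$4q^{3/2}\le\frac{m^{3/2}k^3R^{3/2}}{16}<\frac{m^2}{16R^2}.$$
So one of these rows and one of these columns meet in an unspoiled entry $(u,v)$.

*Two indistinguishable instances.* Inside groups, use distance $2\rho$ for unlinked pairs containing $u$ or $v$, and $\rho$ for all other pairs. Give each queried entry between groups its owner's label. Give the value $y$ to the unqueried entries on the two lines through $(u,v)$, and $3\rho$ to all remaining entries. Because $(u,v)$ is unspoiled, the hypotheses of Lemma 6 hold. Change $D_{u,v}$ to $y-\rho$, and call the result $D^-$.

Next, raise the labels of the two lines through $(u,v)$ to $y'=y+3\gamma$. Neither line is tight, so $y'$ is a grid value and no answer changes. Repeat the construction with $y'$ in place of $y$, change $D_{u,v}$ to $y'+\rho$, and call the result $D^+$.

Both matrices lie in $\mathcal C(\rho,K)$, with clusters $\{u\}$, $\{v\}$ and the remainders of the $k$ groups. Both agree with all the answers. Their $(u,v)$ entries differ by $2\rho+3\gamma>2\epsilon$, so the algorithm fails on one of them. ∎

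### B.5 Proofs of the Theorems

**Proof of Theorem 2.** *Upper bounds.* For $D\in\mathcal C$ we have $N_D\le N_{\rho,K}$. Also $\kappa\le n$, and $\kappa\le K\Lambda$ if $\rho<\epsilon$. Theorem 1 and (4) give the upper bounds in (a)–(c), as well as the bound $O(T+n^2)$ for $\rho<\epsilon$. Lemma 3 gives $O(T+nK+K^2\Lambda)$ on $\mathcal C^{>}$. The better of the last two bounds is the one in (d).

*Lower bound in (a).* We have $Q(\mathcal C^{>})=\Omega(n^2)$. For $\epsilon\le\rho\le2\epsilon$ this is Lemma 7. For $\rho>2\epsilon$ it follows from Lemma 5, since the members of $\mathcal F(n,0,\rho/2)$ form a single cluster. Lemma 4 then gives $H(N_{\rho,K})+n^2=O(Q(\mathcal C^{>}))$. By (4), the left side is $\Omega(T+n^2\log(2\rho/\epsilon))$. Finally, $Q(\mathcal C)\ge Q(\mathcal C^{>})$.

*Lower bounds for $\rho<\epsilon$.* Since $\mathcal F(K,3\epsilon,3\epsilon)\subseteq\mathcal C^{>}$, Lemma 5 gives $Q(\mathcal C^{>})=\Omega(nK)$. Lemma 4 gives $Q(\mathcal C^{>})\ge T/2-9K^2-1$. As $K\le n$, it follows that
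$$Q(\mathcal C)\ge Q(\mathcal C^{>})=\Omega(T+nK).$$
This proves (b). It also proves (c) and (d) when $\Lambda\le12$.

Let $\Lambda>12$ and $\gamma=\epsilon-\rho$. Then $\rho\ge\epsilon/2$, so $\log\frac\rho{16\gamma}\ge\Lambda-6\ge\Lambda/2$. Lemma 7 supplies the remaining term of (d).

For (c), use the notation of Lemma 8. We have $2^\Lambda=2(1+\rho/\gamma)<6R+8$, so $R\ge256$ and $\log R=\Omega(\Lambda)$. Moreover $R\le\epsilon/(3\gamma)$, which gives
$$m\ge\frac n{2k}\ge\frac12K^6\Big(\frac\epsilon\gamma\Big)^7>k^6R^7.$$
Lemma 8 now yields $Q_{\det}(\mathcal C)=\Omega(nK\Lambda)$. ∎

**Proof of Theorem 3.** The first bound is Lemma 4. Let $t>\epsilon$ and $N(2t)\ge2$, so that $2t<r$. A member of $\mathcal F(N(t),0,t)$ has covering number at most $N(t)$ at all scales, at most $2$ from scale $t$ on, and $1$ from scale $2t$ on. It therefore lies in $\mathcal D_N$, and Lemma 5 gives the second bound.

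For (a), take $t=2\epsilon$ to get $Q(\mathcal D_N)=\Omega(nN(\epsilon))$. This absorbs the term $4N(\epsilon)^2+1$ in the first bound, and Theorem 1 gives the matching upper bound. For (b), combine the first bound with Theorem 1, taking $g=\big\lceil\sqrt{H(N)/(nN(\epsilon/2))}\,\big\rceil$. ∎

## Appendix C: A Noise-tolerant Variant

**Proof of Theorem 4.** We use the device of Singla et al. of testing nearby offers in parallel. Let $\tau=\epsilon/8$.

*Simulating a query.* Consider the $k$-th query $(i,j,c)$. If $c+\tau>r$, report acceptance. Otherwise repeat the offers $c$ and $c+\tau$ in rounds. Stop after round $l$ if one of the two acceptance frequencies differs from $1/2$ by more than
$$\beta_{k,l}=\sqrt{\frac{\ln(16k^2l^2/\delta)}{2l}}.$$
Report acceptance if that frequency is above $1/2$, and rejection otherwise.

By Hoeffding's inequality and a union bound, all frequencies stay within $\beta_{k,l}$ of their means, except with probability at most $\sum_{k,l}\delta/(4k^2l^2)<\delta$. Assume this event holds. Then a reported acceptance implies $D_{i,j}\le c+\tau$, and a reported rejection implies $D_{i,j}>c$.

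One of the two offers is at least $\epsilon/16$ away from $D_{i,j}$. So the simulation stops once $\beta_{k,l}<h/2$, which takes $O\big(h^{-2}\log\frac k{h\delta}\big)$ rounds.

*Running the algorithm.* With these answers, Net still satisfies (3), and parents are within $t+\tau$. In a bisection, an acceptance at $c$ now caps the upper end at $c+\tau$. After $l$ steps, an interval of length $W$ has length at most $2^{-l}W+2\tau$.

Replace Step 1 of LearnNet by $S=\mathrm{Net}([n],\epsilon/2)$. Run Chain with $g=1$, widening by $t_s+\tau$ instead of $t_s$. Run Extend with $t=5\epsilon/8$. The target lengths are $\epsilon$ and $3\epsilon/8$, and both exceed $2\tau$ by at least $\epsilon/8$. So each bisection needs only $O(1)$ additional steps.

The proofs of Lemmas 1 and 2 now show that the output is a correct hemimetric and that $O(q)$ queries are simulated. Multiplying by the cost of one simulation proves the theorem. ∎
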